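\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}

\title{Strategy-Proof Interval Choice under Arbitrary Responsive Extensions of Single-Dipped Preferences}
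\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A group of $n$ agents with strict single-dipped preferences on a finite line chooses an interval of fixed length. We characterize the strategy-proof rules for every responsive extension of preferences to intervals, common or agent-specific. More generally, we characterize them on every product of subdomains of strict single-dipped preferences on a finite line. They are the rules generated, through an ascending procedure, by monotone maps from coalitions to outcomes that avoid an explicit configuration. Under a common extension, the anonymous rules correspond to $n+1$ phantom intervals on which preferences are group-separable. A set of two or more intervals is then the range of a strategy-proof rule, for some $n$, exactly when it can be cut in two so that every admissible preference ranks one part above the other. Under responsive dominance, with responsiveness imposed among intervals only, every set of at most $2^n$ intervals that includes both extremes is the range of a unanimous strategy-proof rule. If responsiveness is imposed among all sets of the given size, a strategy-proof rule has at most two outcomes.
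\end{abstract}

\section{Introduction}\label{sec:intro}

A town has to reserve $\ell$ consecutive plots along a road for a waste site. Each resident has a plot where she least wants the site, and on either side of that plot she prefers locations that are further away. Her preference is \emph{single-dipped}. If one plot were enough, incentives would leave the town little freedom, because a strategy-proof rule on the full single-dipped domain has at most two outcomes (\citealp{bbm2012}; see also \citealp{manjunath2014}).

\citet{bbk2026} take this result to intervals, which agents compare through a \emph{responsive extension} of their preferences over plots. They assume that everyone uses the same extension, that an agent's best interval contains her best plot, and that the extension is rich enough to induce every single-dipped ranking of the intervals. A unanimous strategy-proof rule then selects only the two extreme intervals. They also give a profile suggesting that interior intervals can survive under \emph{responsive dominance}, the partial order on which all extensions agree.

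Responsiveness among intervals does not say how an agent compares an interval to the left of her worst one with an interval to its right. We ask how the set of strategy-proof rules depends on the way these comparisons are settled. Which rules does a given extension allow, and which intervals can they select? An extension can induce any set of single-dipped rankings of the intervals in which every dip occurs. The question therefore calls for a description of strategy-proof rules on single-dipped subdomains that makes no richness assumption.

Our main result (Theorem~\ref{thm:main}) gives such a description for every product of subdomains. Start from a monotone map $g$ that assigns an outcome to each coalition, and read $g(S)$ as the outcome when the members of $S$ push to the right and everyone else pushes to the left. The \emph{ascending rule} of $g$ begins with the empty coalition and lets groups join as long as every newcomer gains. The strategy-proof rules are exactly the ascending rules of the maps that have no \emph{conflict}. In a conflict, two camps disagree about two outcomes, and each camp, when left to respond to the other, would walk step by step to the outcome its opponents want.

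When all agents use the same extension, conflicts can be detected on three outcomes. Call $a<b<c$ \emph{contested} if both $a\succ c\succ b$ and $c\succ a\succ b$ are admissible. The strategy-proof rules correspond one-to-one to the monotone maps that send no chain of coalitions onto a contested triple (Theorem~\ref{thm:common}). The anonymous ones are given by $n+1$ phantom intervals, no three of which are contested (Corollary~\ref{cor:anon}).

This determines the possible ranges under a common extension (Theorem~\ref{thm:range}). A set of two or more intervals is a range for some number of agents if and only if it can be cut in two so that every admissible preference ranks one part entirely above the other. For an anonymous rule the cutting must be possible all the way down to singletons. The gap is large: some extensions allow a strategy-proof rule to select every interval and allow anonymous rules at most three. We also show that the endpoint restriction of \citet{bbk2026}, under their unanimity axiom, holds for every common extension (Corollary~\ref{cor:unan}) and can fail when agents use different extensions.

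Finally we turn to responsive dominance, where the answer depends on the family of sets to which responsiveness applies. If it applies among intervals only, as in \citet{bbk2026}, then every set of at most $2^n$ intervals containing both extremes is the range of a unanimous, efficient and group-strategy-proof rule (Theorem~\ref{thm:dominance}). If it applies among all sets of $\ell$ plots, every strategy-proof rule has at most two outcomes, although dominance can still be incomplete (Theorem~\ref{thm:global}).

\paragraph{Related literature.}
The closest work concerns subdomains of single-dipped preferences. \citet{ps1999} bound the range of a strategy-proof rule by $2^n$ and relate individual to group strategy-proofness.\footnote{We rely on the accounts of their paper in the later literature.} Lemma~\ref{lem:skeleton} is a version of these known facts for partial orders. \citet{bbm2012} characterize the rules on the full domain, exhibit subdomains that admit larger ranges, and find the maximal size of the range on each of them. That restricting the domain can enlarge the range is thus not new. Our contribution is to identify all the rules on every product of subdomains, and to derive from this which sets are ranges on any common subdomain containing the two monotone orders.

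Several other results apply to broad classes of domains. \citet{av2023} show that strategy-proof rules can be decomposed into two steps, and \citet{agv2024} characterize the rules when some agents are known to be single-peaked and the others single-dipped. \citet{puppeslinko2019} construct strategy-proof rules on closed Condorcet domains. \citet{farace2026} represents all strategy-proof rules on domains in which any two rankings are joined by a shortest sequence of adjacent swaps. We assume no connectedness, and this matters. A sequence of adjacent swaps from one monotone order to the other through single-dipped orders contests every triple. A common extension can therefore allow three or more outcomes only if its induced domain is disconnected.

Describing a rule by a monotone map on coalitions, or by $n+1$ phantoms, is the idea of \citet{moulin1980} for single-peaked preferences, where every such map is allowed. The ascending procedure adapts the monotone iteration used for games with strategic complements \citep{topkis1979}, threshold models \citep{granovetter1978} and cost sharing \citep{moulinshenker2001}. Group separability is due to \citet{inada1964}. For preferences given by distance, the restriction to two outcomes appears in \citet{ibara2012}, and we use such preferences in Theorem~\ref{thm:global}. Among set-valued models, \citet{bk2024} study intervals under single-peaked preferences, and \citet{lahiri2019} study the efficient location of several public bads under a lexicographic extension.

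Section~\ref{sec:model} presents the model and the restrictions that strategy-proofness imposes in all our environments. Section~\ref{sec:fixed} treats fixed extensions and Section~\ref{sec:dominance} treats responsive dominance. Section~\ref{sec:conclusion} closes with some remarks.

\section{Model}\label{sec:model}

The agents are $N=\{1,\ldots,n\}$ and the alternatives are $X=\{x_1<\cdots<x_m\}$. Fix a length $\ell\in\{2,\ldots,m-1\}$ and put $M=m-\ell+1$. The outcomes are the intervals $I_j=\{x_j,\ldots,x_{j+\ell-1}\}$. We identify $I_j$ with its index, so the set of outcomes is the line $\cI=\{1,\ldots,M\}$. The symbol $\subset$ denotes strict inclusion.

\begin{definition}[Single-dipped relation]
A strict partial order $\succ$ on a finite line is \textbf{single-dipped} with \textbf{dip} $t$ if $x\succ y$ whenever $x<y\le t$ or $t\le y<x$. We write $x\succeq y$ if $x\succ y$ or $x=y$.
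\end{definition}

Let $\cD$ and $\cS$ be the sets of single-dipped \emph{linear} orders on $X$ and on $\cI$, respectively. The best alternative of $P_i\in\cD$, its \emph{peak}, is $x_1$ or $x_m$. The $\ell$ worst alternatives of $P_i$ form an interval containing the dip, and we denote its index by $t(P_i)$.

The next definition is that of \citet[Definition~2.2]{bbk2026} when the feasible sets are the intervals of length $\ell$.

\begin{definition}[Responsive extension]\label{def:ext}
A linear order $\succ$ on $\cI$ is \textbf{responsive} to $P_i\in\cD$ if, for every $j<M$,
\[
j\succ j+1\iff x_j\,P_i\,x_{j+\ell}.
\]
An \textbf{extension} is a map $e$ assigning to each $P_i\in\cD$ an order $e(P_i)$ responsive to it. \textbf{Responsive dominance} $\succ_i^R$ is the intersection of all orders responsive to $P_i$.
\end{definition}

The first part of the following lemma is essentially Lemma~3.5 of \citet{bbk2026}.

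\begin{lemma}[Induced domains]\label{lem:induced}
The orders responsive to $P_i$ are the orders in $\cS$ with dip $t(P_i)$. A subset of $\cS$ equals $e(\cD)$ for some extension $e$ if and only if it contains an order with each dip.
\end{lemma}

\begin{proof}
Let $t=t(P_i)$. If $j<t$, then $x_j$ lies to the left of $I_t$, and $x_{j+\ell}$ lies either in $I_t$ or between $x_j$ and $I_t$. In both cases $x_jP_ix_{j+\ell}$. Symmetrically, $x_{j+\ell}P_ix_j$ if $j\ge t$. This proves the first claim.

Given $\succ$ in $\cS$ with dip $t$, represent each $j<t$ by $x_j$ and each $j>t$ by $x_{j+\ell-1}$. Rank the representatives according to $\succ$, followed by the elements of $I_t$ from left to right. This yields a preference $P^\succ\in\cD$ with $t(P^\succ)=t$, and different orders yield different preferences. In particular every dip occurs in $e(\cD)$. Conversely, given a subset of $\cS$ in which every dip occurs, set $e(P^\succ)={\succ}$ for its members, and send every other $P_i$ to a member with dip $t(P_i)$.
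\end{proof}

We treat fixed extensions and dominance together. Each agent has a nonempty set of admissible reports, and each report $P_i$ carries an \textbf{operative relation} $\succ_i$, which is a single-dipped partial order on $\cI$. A \textbf{rule} $f$ assigns an outcome to each profile $P$ of admissible reports.

\begin{axiom}[Strategy-proofness]
There are no $P$, $i$ and $P_i'$ with $f(P_i',P_{-i})\succ_i f(P)$.
\end{axiom}

\begin{axiom}[Group-strategy-proofness]
There are no $P$, nonempty $K\subseteq N$ and $P_K'$ with $f(P_K',P_{-K})\succ_i f(P)$ for all $i\in K$.
\end{axiom}

Requiring $\succeq_i$ for all members of $K$ and $\succ_i$ for one gives the same axiom. The next axiom applies when all agents have the same reports and operative relations, and the last when reports are preferences in $\cD$.

\begin{axiom}[Anonymity]
Permuting the reports does not change the outcome.
\end{axiom}

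\begin{axiom}[Unanimity]\label{ax:unan}
If all peaks are $x_1$ then $f(P)=1$, and if all peaks are $x_m$ then $f(P)=M$.
\end{axiom}

\paragraph{Notation.}
We write $\dn$ for the order $1\succ2\succ\cdots\succ M$ and $\up$ for its reverse. When reports lie in $\cD$, the same symbols denote the two monotone orders on $X$, whose operative relations are these two orders. For the rest of this section, $\dn$ and $\up$ are admissible for every agent. The \textbf{skeleton} of a rule $f$ is the map
\[
g(S)=f(\up_S,\dn_{N\setminus S}),\qquad S\subseteq N.
\]
A map $g:2^N\to\cI$ is \textbf{monotone} if $S\subseteq T$ implies $g(S)\le g(T)$.

Single-dippedness enters mostly through one property. A desirable move to the right stays desirable when its two ends are shifted to the right.

\begin{lemma}[Shifting]\label{lem:shift}
Let $\succ$ be a single-dipped partial order, and let $x<y$ and $x'<y'$.
\begin{enumerate}[label=(\roman*)]
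\item If $y\succ x$, $x\le x'$ and $y\le y'$, then $y'\succ x'$.
\item If $x\succ y$, $x'\le x$ and $y'\le y$, then $x'\succ y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) the dip $t$ satisfies $t<y$, so $y'\succeq y$. If $x'\ge t$, then $y'\succ x'$ by definition. Otherwise $y'\succeq y\succ x\succeq x'$. Part (ii) is symmetric.
\end{proof}

\begin{lemma}[Skeletons]\label{lem:skeleton}
Let $f$ be strategy-proof.
\begin{enumerate}[label=(\roman*)]
\item For all $P$ and $i$, $f(\dn,P_{-i})\le f(P)\le f(\up,P_{-i})$, with at least one equality.
\item The skeleton of $f$ is monotone and has the same range as $f$. If all operative relations are complete, no other strategy-proof rule has this skeleton.
\item The rule $f$ is group-strategy-proof.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If an inequality failed, an agent of type $\dn$ or $\up$ would gain by reporting $P_i$. If both were strict, then $P_i$ would prefer one of the two outer outcomes to $f(P)$: the lower one if $f(P)$ is at most her dip, and the higher one otherwise.

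(ii) Monotonicity follows from (i). By (i) the reports can be replaced one at a time by $\dn$ or $\up$ without changing the outcome, so the ranges agree. With complete relations, $f(P)$ is the $\succ_i$-better of $f(\dn,P_{-i})$ and $f(\up,P_{-i})$. Induction on the number of reports other than $\dn$ and $\up$ then recovers $f$ from its skeleton.

(iii) Suppose $K$ can move the outcome from $x=f(P)$ to $y$ and all its members gain. By symmetry let $y>x$. Switch the members of $K$ from the truth to $\up$, one at a time. By (i) the outcome rises weakly at each switch and ends at or above $y$. Some switch therefore moves it from $x'$ to $y'$ with $x\le x'<y\le y'$. By Lemma~\ref{lem:shift}, that switch is a profitable individual deviation.
\end{proof}

The remaining question is which monotone maps are skeletons. The obstruction is the following.

\begin{definition}[Conflict]\label{def:conflict}
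Let $g$ be monotone. A \textbf{conflict} of $g$ consists of coalitions $S_0\subset S_1\subset\cdots\subset S_q$ with strictly increasing values $v_j=g(S_j)$, and an index $0<p<q$, such that for each $j\ge1$ every agent $i\in S_j\setminus S_{j-1}$ has an admissible report satisfying
\begin{align}
v_q\succ_i v_0\quad&\text{and}\quad v_{j-1}\succ_i v_j &&\text{if } j\le p,\label{eq:low}\\
v_0\succ_i v_q\quad&\text{and}\quad v_j\succ_i v_{j-1} &&\text{if } j>p.\label{eq:high}
\end{align}
\end{definition}

The agents in the lower part of the chain prefer its top to its bottom, but each favors moving down at her own step. The agents in the upper part are in the opposite position. Neither $\dn$ nor $\up$ satisfies \eqref{eq:low} or \eqref{eq:high}.

\begin{lemma}[No conflict]\label{lem:noconflict}
The skeleton of a strategy-proof rule has no conflict.
\end{lemma}

\begin{proof}
Suppose it has one. Put $C=S_p\setminus S_0$ and $A=S_q\setminus S_p$. Let $P$ be a profile at which $S_0$ reports $\up$, the agents outside $S_q$ report $\dn$, and the agents in $C\cup A$ have the reports of Definition~\ref{def:conflict}. By Lemma~\ref{lem:skeleton}(i), $v_0\le f(P)\le v_q$.

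We claim that $z=f(\up_C,P_{-C})$ equals $v_q$. Again by Lemma~\ref{lem:skeleton}(i), $v_p\le z\le v_q$. If $z<v_q$, choose $j>p$ with $v_{j-1}\le z<v_j$. By reporting $\up$, the coalition $S_j\setminus S_p$ changes $z$ to some $z'\ge v_j$. Each of its members has $v_h\succ_i v_{h-1}$ for some $h$ with $p<h\le j$, and hence $z'\succ_i z$ by Lemma~\ref{lem:shift}. This contradicts group-strategy-proofness and proves the claim. Symmetrically, $f(\dn_A,P_{-A})=v_0$.

If $f(P)=v_q$, all members of $A$ gain by reporting $\dn$. If $f(P)<v_q$, then \eqref{eq:low} and Lemma~\ref{lem:shift} show that all members of $C$ gain by reporting $\up$. Both cases contradict Lemma~\ref{lem:skeleton}(iii).
\end{proof}

\begin{definition}[Contested triple]
Suppose all agents have the same reports and operative relations. A triple of outcomes $a<b<c$ is \textbf{contested} if one report has $a\succ c\succ b$ and another has $c\succ a\succ b$.
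\end{definition}

\begin{lemma}[Reduction to triples]\label{lem:triple}
Suppose all agents have the same reports and operative relations. A monotone map $g$ has a conflict if and only if there are $S\subset B\subset T$ such that $g(S)<g(B)<g(T)$ is a contested triple. In particular, if a strategy-proof rule has least outcome $a$, greatest outcome $c$, and a third outcome $b$, then $(a,b,c)$ is not contested.
\end{lemma}

\begin{proof}
Such coalitions form a conflict with $p=1$ and $q=2$. Conversely, take any conflict. By \eqref{eq:low} and Lemma~\ref{lem:shift}, the report of an agent in $S_p\setminus S_{p-1}$ has $v_q\succ v_0\succ v_p$. By \eqref{eq:high} and Lemma~\ref{lem:shift}, the report of an agent in $S_{p+1}\setminus S_p$ has $v_0\succ v_q\succ v_p$. So $S_0\subset S_p\subset S_q$ is as required. For the last claim, Lemma~\ref{lem:skeleton}(ii) gives a chain $\emptyset\subset B\subset N$ with values $a,b,c$, and Lemma~\ref{lem:noconflict} applies.
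\end{proof}

\section{Fixed extensions}\label{sec:fixed}

Suppose agent $i$ uses the extension $e_i$. A strategy-proof rule must give the same outcome to two of her reports that induce the same order, since otherwise one of them would gain by imitating the other. Strategy-proof rules on $\cD^n$ are therefore the same as strategy-proof rules on $e_1(\cD)\times\cdots\times e_n(\cD)$. We work more generally with arbitrary nonempty sets $\cS_1,\ldots,\cS_n\subseteq\cS$, where each report is its own operative relation.

\subsection{Agent-specific extensions}

Fix a monotone map $g$ and a profile $P$. An \textbf{upward move} leads from a coalition $S$ to a coalition $S'\supset S$ such that $g(S')\succ_i g(S)$ for all $i\in S'\setminus S$. A \textbf{downward move} leads from $T$ to $T'\subset T$ such that $g(T')\succ_i g(T)$ for all $i\in T\setminus T'$. Upward moves strictly raise the value of $g$ and downward moves strictly lower it.

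An \textbf{ascent} is a sequence of upward moves starting at $\emptyset$, and a \textbf{descent} is a sequence of downward moves starting at $N$. Either may be empty, and either is \textbf{maximal} if it cannot be continued. Reflecting the line and complementing all coalitions exchanges the two notions.

\begin{lemma}[Ascents and descents]\label{lem:ascent}
Let $g$ be monotone and let $P$ be a profile.
\begin{enumerate}[label=(\roman*)]
\item If $S$ admits no upward move, no ascent reaches a value above $g(S)$. If $T$ admits no downward move, no descent reaches a value below $g(T)$.
\item All maximal ascents end at the same value $f^-(P)$, and all maximal descents end at the same value $f^+(P)$.
\item $f^-(P)\le f^+(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\emptyset=S_0\subset\cdots\subset S_k$ be an ascent whose value first exceeds $g(S)$ at $S_k$. By monotonicity $S_k\not\subseteq S$. Each $i\in S_k\setminus S$ joined at some step $h\le k$, so $g(S_h)\succ_i g(S_{h-1})$. Moreover,
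\[
g(S_{h-1})\le g(S)<g(S\cup S_k)\qquad\text{and}\qquad g(S_h)\le g(S\cup S_k).
\]
By Lemma~\ref{lem:shift}, $g(S\cup S_k)\succ_i g(S)$. Thus $S$ admits an upward move. The second statement is symmetric.

(ii) Apply (i) to the final coalitions of any two maximal ascents, or of any two maximal descents.

(iii) Let $S_0\subset\cdots\subset S_k$ be a maximal ascent. By (i) it suffices to show that $S_k$ admits no downward move. Suppose there is one, to $T'$. Among the members of $S_k\setminus T'$, let $i$ be one who joined earliest, say at step $h$. Then $S_{h-1}\subseteq T'$, so $g(S_{h-1})\le g(T')<g(S_k)$, and also $g(S_h)\le g(S_k)$. Lemma~\ref{lem:shift} gives $g(S_k)\succ_i g(T')$, so $i$ would not take part in the move.
\end{proof}

\begin{definition}[Ascending rule]
The \textbf{ascending rule} of a monotone map $g$ selects $f^-(P)$ at every profile $P$.
\end{definition}

\begin{example}[The left-first extension]\label{ex:left}
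Suppose every agent ranks all intervals to the left of her dip $t_i$ above all those to its right. She then gains from a rightward move out of $x$ exactly when $t_i\le x$. Starting from $x=g(\emptyset)$, an ascent may replace $x$ by $g(\{i:t_i\le x\})$ until the value stops rising. The ascending rule is therefore
\begin{equation}\label{eq:phi}
\varphi(P)=\min\bigl\{x\in\cI: g(\{i:t_i\le x\})\le x\bigr\}.
\end{equation}
For $n=M-1$ and $g(S)=|S|+1$, it selects the first interval $x$ such that fewer than $x$ agents have their dip at or before $x$.
\end{example}

Every domain induced by an extension contains $\dn$ and $\up$. For other subdomains, these two orders can be added at no cost.

\begin{lemma}[Adding the monotone orders]\label{lem:add}
Every strategy-proof rule on $\prod_i\cS_i$ extends to a strategy-proof rule on $\prod_i(\cS_i\cup\{\dn,\up\})$.
\end{lemma}

\begin{proof}
By induction and symmetry, it suffices to add $\dn$ to one set $\cS_i$. Define
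\[
f(\dn,P_{-i})=\min_{Q\in\cS_i}f(Q,P_{-i}).
\]
Agent $i$ can reach the same outcomes as before, and her new type receives its best one. Suppose that, when $i$ reports $\dn$, an agent $j\ne i$ with preference $P_j$ gains by reporting $P_j'$. Omitting the remaining reports, choose $Q,Q'\in\cS_i$ with
\[
x:=f(\dn,P_j)=f(Q,P_j),\qquad y:=f(\dn,P_j')=f(Q',P_j'),
\]
so that $y\succ_j x$. Put $w=f(Q,P_j')\ge y$ and $z=f(Q',P_j)\ge x$. Strategy-proofness of the original rule gives
\[
z\succeq_j y\succ_j x\succeq_j w.
\]
Hence $w>y$ and $z>x$. If $y>x$, Lemma~\ref{lem:shift} would give $w\succ_j x$. So $y<x$. If $w\ge z$, the same lemma applied to $z\succ_jx$ would again give $w\succ_j x$. So $w<z$.

Strategy-proofness for agent $i$ implies that $Q$ ranks $w$ above $y$ and $x$ above $z$. Since $y<x$ and $w<z$, this contradicts Lemma~\ref{lem:shift}.
\end{proof}

\begin{theorem}[Characterization]\label{thm:main}
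Let $\cS_1,\ldots,\cS_n$ be nonempty sets of single-dipped linear orders on $\cI$. A rule on $\prod_i\cS_i$ is strategy-proof if and only if it is the ascending rule of a monotone map with no conflict. If every $\cS_i$ contains $\dn$ and $\up$, as it does when induced by an extension, this map is unique and is the skeleton of the rule.
\end{theorem}

\begin{proof}
Adding $\dn$ and $\up$ creates no conflicts. By Lemma~\ref{lem:add} we may therefore assume that every $\cS_i$ contains both. Let $g$ be monotone with no conflict.

\smallskip
\emph{Step 1: $f^-(P)=f^+(P)$ for every $P$.}
Suppose that $f^-(P)<f^+(P)$. Call a pair $S\subset T$ \emph{stuck} if $g(S)<g(T)$, no upward move leads from $S$ to a subset of $T$, and no downward move leads from $T$ to a superset of $S$. A stuck pair exists. Indeed, let $T$ be the end of a maximal descent, and let $S$ be reached by ascending within $T$ as far as possible. Then $g(S)\le f^-(P)<g(T)$.

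Choose a stuck pair with $|T\setminus S|$ as small as possible. Put $a=g(S)$, $c=g(T)$ and
\[
B=S\cup\{i\in T\setminus S: c\succ_i a\}.
\]
By completeness, all members of $T\setminus B$ prefer $a$ to $c$. If $B=T$ there is an upward move from $S$ to $T$, and if $B=S$ there is a downward move from $T$ to $S$. Hence $S\subset B\subset T$.

Starting at $B$, make downward moves among supersets of $S$ for as long as possible, and call the final coalition $S'$. Then $g(S')=a$, since otherwise $(S,S')$ would be a smaller stuck pair. Likewise, upward moves from $B$ among subsets of $T$ end at a coalition $T'$ with $g(T')=c$, since otherwise $(T',T)$ would be a smaller stuck pair. Together the two sequences form a chain
\[
S'=S_0\subset\cdots\subset S_p=B\subset\cdots\subset S_q=T'
\]
whose values increase strictly from $v_0=a$ to $v_q=c$. The reports at $P$ satisfy \eqref{eq:low} and \eqref{eq:high} by construction.

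It remains to check that $0<p<q$. If $p=0$, an agent in $S_1\setminus S_0$ has $v_1\succ_i v_0$ and $v_0\succ_i v_q$, contrary to Lemma~\ref{lem:shift}. The case $p=q$ is symmetric. So the chain is a conflict, a contradiction. By Lemma~\ref{lem:ascent}(iii), $f^-=f^+$. Denote this rule by $f$.

\smallskip
\emph{Step 2: $f$ is strategy-proof.}
Let $x=f(P)$ and $y=f(P_i',P_{-i})$, and suppose that $y\succ_i x$. Assume first that $y>x$. A maximal descent at $P$ starts at the value $g(N)\ge y$ and ends at $x$. Stop it at the first value below $y$. Each move made so far goes from some value $u\ge y$ to some value $v$ with $x\le v<u$. By Lemma~\ref{lem:shift}, $u\succ_i v$, so agent $i$ takes part in none of these moves. They therefore also form a descent at $(P_i',P_{-i})$. This gives $f^+(P_i',P_{-i})<y$, a contradiction. If $y<x$, the same argument applies to ascents and $f^-$.

\smallskip
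\emph{Step 3: $f$ has skeleton $g$.}
At the profile $(\up_S,\dn_{N\setminus S})$, the coalition $S$ admits no move in either direction. Lemma~\ref{lem:ascent}(i) gives $f^-\le g(S)\le f^+$ at this profile, and Step~1 gives equality. This also proves that $g$ is unique.

\smallskip
Conversely, the skeleton of a strategy-proof rule is monotone and has no conflict, by Lemmas~\ref{lem:skeleton} and~\ref{lem:noconflict}. By Steps~1--3, its ascending rule is strategy-proof and has the same skeleton. The two rules coincide by Lemma~\ref{lem:skeleton}(ii).
\end{proof}

When the agents' domains differ, conflicts with more than two steps cannot be ignored.

\begin{example}[A longer conflict]\label{ex:long}
Let $M=4$ and $n=3$. Besides $\dn$ and $\up$, each agent has one admissible order:
\[
4\succ_1 1\succ_1 2\succ_1 3,\qquad
1\succ_2 4\succ_2 3\succ_2 2,\qquad
1\succ_3 2\succ_3 4\succ_3 3.
\]
Let $g(S)=4$ if $S$ contains agents 2 and 3, let $g(S)=3$ if it contains agent 2 but not agent 3, let $g(S)=2$ for every other nonempty $S$, and let $g(\emptyset)=1$. The chain $\emptyset\subset\{1\}\subset\{1,2\}\subset N$ is a conflict with $p=1$, so $g$ is not the skeleton of a strategy-proof rule.

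Yet there is no conflict with $q=2$. Only agent 1 ever ranks a triple $a<b<c$ as $c\succ a\succ b$, and she changes the value of $g$ only by joining $\emptyset$. Such a conflict would thus have $S_0=\emptyset$, $S_1=\{1\}$ and $v_2=4$. It would require $4\succ_3 2$ together with $1\succ_3 4$, which is not admissible.
\end{example}

\subsection{A common extension}

In this subsection all agents have the same domain $\cS_0\subseteq\cS$, which contains $\dn$ and $\up$. This covers every common extension.

\begin{theorem}[Common domain]\label{thm:common}
Let $\{\dn,\up\}\subseteq\cS_0\subseteq\cS$. The strategy-proof rules on $\cS_0^n$ are the ascending rules of the monotone maps $g$ that send no chain $S\subset B\subset T$ onto a contested triple. Different such maps give different rules.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:triple}.
\end{proof}

\begin{corollary}[Anonymous rules]\label{cor:anon}
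The anonymous strategy-proof rules on $\cS_0^n$ are the ascending rules of the maps $g(S)=a_{|S|}$, where $a_0\le a_1\le\cdots\le a_n$ and no three of these outcomes form a contested triple.
\end{corollary}

\begin{proof}
The skeleton of an anonymous rule depends only on the size of the coalition, and the ascending rule of such a map is anonymous. All values of such a map are attained along a single chain of coalitions. Now apply Theorem~\ref{thm:common}.
\end{proof}

To describe the ranges, say that a set $Y\subseteq\cI$ \textbf{splits} if it can be cut into a nonempty lower part and a nonempty upper part such that each order in $\cS_0$ ranks one of the parts entirely above the other. The part ranked higher may vary with the order. The domain is \textbf{group-separable} on $Y$ if every subset of $Y$ with at least two elements splits.

\begin{lemma}\label{lem:split}
A set $Y$ with least element $a$ and greatest element $c>a$ splits if and only if no triple $(a,b,c)$ with $b\in Y$ is contested. Hence the domain is group-separable on $Y$ if and only if $Y$ contains no contested triple.
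\end{lemma}

\begin{proof}
Suppose $Y$ splits. If $b$ is in the lower part, no order has $a\succ c\succ b$. If $b$ is in the upper part, no order has $c\succ a\succ b$.

Conversely, let $Y_2$ consist of $c$ and all $b\in Y$ such that some order has $a\succ c\succ b$. By Lemma~\ref{lem:shift}, $Y_2$ is an upper part of $Y$, and $Y_1=Y\setminus Y_2$ contains $a$. An order with $a\succ c$ ranks each element of $Y_1$ above $c$, by the definition of $Y_2$. By Lemma~\ref{lem:shift} it ranks all of $Y_1$ above all of $Y_2$. An order with $c\succ a$ ranks each element of $Y_2$ above $a$, because no triple $(a,b,c)$ is contested. By Lemma~\ref{lem:shift} it ranks all of $Y_2$ above all of $Y_1$.
\end{proof}

\begin{theorem}[Ranges]\label{thm:range}
Let $\{\dn,\up\}\subseteq\cS_0\subseteq\cS$, and let $Y\subseteq\cI$ have at least two elements.
\begin{enumerate}[label=(\roman*)]
\item $Y$ is the range of a strategy-proof rule on $\cS_0^n$ for some $n$ if and only if $Y$ splits. In that case every $n\ge 2r+1$ will do, where $r$ satisfies $\binom{2r+1}{r}\ge|Y|$.
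\item $Y$ is the range of an anonymous strategy-proof rule on $\cS_0^n$ if and only if $|Y|\le n+1$ and the domain is group-separable on $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Necessity follows from Lemmas~\ref{lem:triple} and~\ref{lem:split}. For sufficiency, let $Y$ split into a lower part $Y_1$ and an upper part $Y_2$. We may take $n=2r+1$, since further agents can be ignored. Let $g$ map the coalitions of size $r$ onto $Y_1$ and those of size $r+1$ onto $Y_2$. Give all smaller coalitions the value $\min Y$ and all larger ones the value $\max Y$. Then $g$ is monotone with range $Y$.

Along a chain, $g$ takes at most two values in each part. Three distinct values on a chain therefore meet both parts. They form a set that splits, so they are not contested. By Theorem~\ref{thm:common} and Lemma~\ref{lem:skeleton}(ii), the ascending rule is strategy-proof with range $Y$.

(ii) This follows from Corollary~\ref{cor:anon} and Lemmas~\ref{lem:skeleton}(ii) and~\ref{lem:split}.
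\end{proof}

\begin{example}[The cost of anonymity]
Let $\cS_0$ consist of $\dn$ and all orders in $\cS$ that rank $M$ first. By Lemma~\ref{lem:induced}, some extension induces this domain. The line splits into $\{1,\ldots,M-1\}$ and $\{M\}$, so a strategy-proof rule with $O(\log M)$ agents can have every interval in its range. But every triple within $\{1,\ldots,M-1\}$ is contested. An anonymous strategy-proof rule therefore has at most three outcomes, however many agents there are.
\end{example}

We next identify the common extensions that allow the fewest and the most skeletons.

\begin{proposition}[Extreme extensions]\label{prop:extreme}
Let $n\ge2$ and fix a common extension.
\begin{enumerate}[label=(\roman*)]
\item Every strategy-proof rule has at most two outcomes if and only if every triple is contested.
\item Every monotone map is the skeleton of a strategy-proof rule if and only if no triple is contested. The number of extensions with this property is the Catalan number $\frac1M\binom{2M-2}{M-1}$.
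\end{enumerate}
\end{proposition}

\begin{proof}
For $a<b<c$, consider the map with value $a$ at $\emptyset$, value $c$ at $N$, and value $b$ elsewhere. By Theorem~\ref{thm:common}, it is the skeleton of a strategy-proof rule exactly when the triple is not contested. This gives both ``only if'' statements. The ``if'' statements follow from Lemma~\ref{lem:triple} and Theorem~\ref{thm:common}.

For the count, consider the binary trees obtained by cutting $\cI$ into a lower and an upper part and repeating within each part down to singletons. Their number is the stated Catalan number. Given a tree and a dip $t$, there is exactly one single-dipped order with dip $t$ that, at each cut of a node containing $t$, ranks the part without $t$ above the part with $t$. Indeed, this condition orders the parts without $t$ in a way consistent with single-dippedness, and single-dippedness orders each of them internally. Each tree thus defines an extension. Under this extension every non-singleton node splits at its cut, since an order whose dip lies outside the node is monotone on it. Every triple meets both parts of the smallest node containing it, so none is contested.

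Different trees give different extensions, because the lower part of a node $\{a,\ldots,c\}$ consists of the dips in that node whose order has $c\succ a$. Finally, if an extension has no contested triple, Lemma~\ref{lem:split} yields a tree in which every cut is a split. An admissible order must rank the part containing its dip lower at each node containing that dip. So the extension is the one defined by this tree.
\end{proof}

The left-first extension of Example~\ref{ex:left} comes from the tree that always cuts off the leftmost interval. Hence the rule \eqref{eq:phi} is strategy-proof under that extension, with skeleton $g$, for every monotone $g$.

So far we have not imposed Axiom~\ref{ax:unan}, which refers to the agents' peaks in $X$ and not to their best intervals. With it, the conclusion of \citet[Theorem~3.8(i)]{bbk2026} needs no assumption on the common extension.

\begin{corollary}[Unanimous rules]\label{cor:unan}
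Under any common extension, a unanimous strategy-proof rule on $\cD^n$ has range $\{1,M\}$.
\end{corollary}

\begin{proof}
Unanimity puts $1$ and $M$ in the range, so assume $M\ge3$. Let $P^*$ rank the alternatives as $x_1,x_m,x_{m-1},\ldots,x_2$. Then $t(P^*)=2$, so its induced order has $M\succ b$ for $1<b<M$. When everyone reports $P^*$ the outcome is $1$, while the agents could jointly obtain $M$. Group-strategy-proofness and completeness give $1\succ M$. The mirror image of $P^*$ likewise induces $M\succ1\succ b$. Every triple $(1,b,M)$ is thus contested, and Lemma~\ref{lem:triple} applies.
\end{proof}

\begin{remark}
The corollary can fail if the agents use different extensions. Let $m=4$, $\ell=2$ and $n=2$. Let agent 1 use the leximax extension, which ranks first the interval containing her peak, and let agent 2 use the left-first extension. Set $g(\emptyset)=1$, $g(\{2\})=2$ and $g(\{1\})=g(N)=3$. A conflict would require agent 2 to have $3\succ1\succ2$, so there is none. The ascending rule is strategy-proof and selects all three intervals. It is also unanimous. If both peaks are $x_1$, both agents rank interval 1 first, and if agent 1 has peak $x_4$, she moves the outcome to interval 3 by herself.
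\end{remark}

\section{Responsive dominance}\label{sec:dominance}

Now the reports lie in $\cD$ and the operative relation is $\succ_i^R$. Write $t_i=t(P_i)$. By Lemma~\ref{lem:induced}, intervals on opposite sides of $t_i$ can be ranked either way by responsive orders. Hence
\begin{equation}\label{eq:dom}
y\succ_i^R x\iff t_i\le x<y\quad\text{or}\quad y<x\le t_i.
\end{equation}
Since $\ell<m$, a peak at $x_1$ implies $t_i>1$ and a peak at $x_m$ implies $t_i<M$. A rule is \textbf{Pareto efficient} if no interval ever dominates its outcome for all agents.

\begin{theorem}[Dominance among intervals]\label{thm:dominance}
Under responsive dominance, every monotone map $g$ with $g(\emptyset)=1$ and $g(N)=M$ is the skeleton of a unanimous, Pareto efficient and group-strategy-proof rule. The rule can be taken anonymous if $g(S)$ depends only on $|S|$.

Consequently, $Y\subseteq\cI$ is the range of a unanimous strategy-proof rule if and only if $\{1,M\}\subseteq Y$ and $|Y|\le2^n$. For anonymous rules the same holds with $n+1$ in place of $2^n$.
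\end{theorem}

\begin{proof}
Let $\varphi$ be the rule \eqref{eq:phi}. It has skeleton $g$ and is strategy-proof under the left-first extension, hence also under dominance. We modify it to obtain unanimity. Call a profile \emph{exceptional} if
\begin{enumerate}[label=(\alph*)]
\item $g(\{i:t_i<M\})=M$, and
\item $\varphi(P)>1$ or all peaks are $x_m$.
\end{enumerate}
Put $f(P)=M$ at exceptional profiles and $f(P)=\varphi(P)$ elsewhere.

If all peaks are $x_m$, the profile is exceptional. If all peaks are $x_1$, no agent has $t_i=1$, so $\varphi(P)=1$ and (b) fails. Thus $f$ is unanimous. The profile $(\up_S,\dn_{N\setminus S})$ is exceptional only if $g(S)=M$, so $f$ has skeleton $g$. If $g(S)$ depends only on $|S|$, then $f$ is anonymous.

To prove strategy-proofness, suppose first that $P$ is exceptional. By \eqref{eq:dom}, only an agent with $t_i=M$ could gain. Her peak is $x_1$, so $\varphi(P)>1$. She cannot lower $\varphi$, which is strategy-proof, and her misreport can only enlarge the coalition in (a). The profile therefore remains exceptional.

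Suppose next that $P$ is not exceptional, and put $x=\varphi(P)$. Since $f\ge\varphi$, a profitable move to the left would also be a manipulation of $\varphi$. An agent $i$ who gains from a move to the right has $t_i\le x<M$. She cannot raise $\varphi$, so she must make the profile exceptional. She already belongs to the coalition in (a), so (a) must hold at $P$, and hence (b) fails at $P$. Then $x=1$ and $t_i=1$, so her peak is $x_m$, and some other agent has peak $x_1$. After her misreport $\varphi$ still equals $1$ and that other peak is unchanged. So (b) still fails, a contradiction.

By Lemma~\ref{lem:skeleton}(iii), $f$ is group-strategy-proof. If an interval dominated $f(P)$ for all agents, then by \eqref{eq:dom} so would $1$ or $M$. The agents can jointly obtain either of these, so $f$ is Pareto efficient.

The conditions on $Y$ are necessary by unanimity and Lemma~\ref{lem:skeleton}(ii). For sufficiency, list the coalitions in order of nondecreasing size and assign to them nondecreasing values that exhaust $Y$. For an anonymous rule, do the same with the sizes $0,\ldots,n$.
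\end{proof}

Definition~\ref{def:ext} constrains only the comparisons of adjacent intervals. An agent may, however, be able to rank scattered sets of plots as well, even though they are never chosen. Call a linear order on \emph{all} $\ell$-element subsets of $X$ responsive to $P_i$ if replacing an element by a $P_i$-better one always improves the set. Leximax and leximin are examples. Let \textbf{global dominance} $\succ_i^G$ be the intersection of these orders, restricted to $\cI$. It is a partial order that contains $\succ_i^R$, so it is single-dipped and the results of Section~\ref{sec:model} apply. It need not be complete. For $m=4$, $\ell=2$ and the ranking $x_1,x_4,x_3,x_2$, leximax and leximin disagree about $I_1$ and $I_3$.

\begin{theorem}[Dominance among all sets of size $\ell$]\label{thm:global}
A rule $f:\cD^n\to\cI$ that is strategy-proof under global dominance has at most two outcomes. In particular, this holds for every rule that is strategy-proof under fixed extensions, common or not, obtained from responsive orders on all $\ell$-element sets.
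\end{theorem}

\begin{proof}
By Lemma~\ref{lem:triple}, it suffices to show that every triple is contested. For a real number $\theta$ such that $2\theta$ is not an integer, let $P^\theta\in\cD$ rank the alternatives $x_h$ in decreasing order of $|h-\theta|$, and let $\succ^G$ be its global dominance relation.

For $j<k$ put $\mu_{jk}=(j+k+\ell-1)/2$. Reflection of indices in $\mu_{jk}$ maps $I_j\setminus I_k$ onto $I_k\setminus I_j$, and each element of the first set lies to the left of its image. If $\theta>\mu_{jk}$, each such element is $P^\theta$-better than its image. Replacing the images one at a time then leads from $I_k$ to $I_j$ by improvements, so $j\succ^G k$. In the same way, $\theta<\mu_{jk}$ implies $k\succ^G j$.

Let $a<b<c$. Then $\mu_{ab}\le\mu_{ac}-\frac12$ and $\mu_{bc}\ge\mu_{ac}+\frac12$. Thus $\theta=\mu_{ac}+\frac14$ gives $a\succ^G c\succ^G b$, and $\theta=\mu_{ac}-\frac14$ gives $c\succ^G a\succ^G b$.

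The last assertion holds because a gain under global dominance is a gain under each of the extensions in question.
\end{proof}

\begin{example}
Let $m=4$, $\ell=2$, $n=2$ and $g(S)=|S|+1$. The rule of Theorem~\ref{thm:dominance} selects the interior interval $\{x_2,x_3\}$ whenever one agent has $t_i=1$ and the other has $t_i=3$. This includes the profile of \citet[Example~3.3]{bbk2026}, so the choice made there extends to a unanimous strategy-proof rule on the whole domain.

Now let agent 1 rank $x_1,x_4,x_2,x_3$ and let agent 2 rank $x_4,x_1,x_3,x_2$. The rule selects $\{x_1,x_2\}$, and agent 2 obtains $\{x_3,x_4\}$ by reporting $\up$. These two intervals are incomparable under $\succ_2^R$. But she prefers $x_4$ to $x_1$ and $x_3$ to $x_2$, so the deviation is profitable under $\succ_2^G$.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

Strategy-proof rules on single-dipped subdomains have the same parameters as generalized median rules, namely monotone maps from coalitions to outcomes. The subdomain decides which maps are allowed, and for a common subdomain it does so only through its contested triples. The classical restriction to two outcomes is the case in which every triple is contested. Under dominance, interior intervals can join the two extremes in the range when responsiveness is confined to intervals. They cannot once it also covers the scattered sets that lie between two distant intervals.

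Two questions remain open. Under responsive dominance a skeleton need not determine the rule, so Theorem~\ref{thm:dominance} identifies the skeletons and ranges of the unanimous strategy-proof rules without listing the rules. For general single-dipped partial orders we have shown only that the absence of conflicts is necessary. Our proof of sufficiency uses completeness to divide the agents into two camps, and a characterization for incomplete preferences would have to account for agents who belong to neither.

\end{document}
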